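\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{The complexity of local minimization in capped $\ell_p$ approximations of composite $\ell_0$ regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Capped $\ell_p$ approximations turn composite $\ell_0$ regularization into a penalty method, whose subproblems are solved to local optimality in practice. We study the cost of this task for $p\ge1$ and the data fitting function $\|Ax-b\|_q^q$. We first show that for $q>1$ a one-sided variant of multi-stage convex relaxation reaches an exact local minimizer after a number of convex subproblems that is polynomial in $\|b\|_q^q/\lambda$, where $\lambda$ is the regularization parameter. The bound is independent of the dimensions, of both matrices and of the approximation parameter. We then show that the usual multi-stage method needs exponentially many subproblems on least squares instances where this bound is polynomial. We further prove that both restrictions in the bound are necessary for every algorithm, unless all problems in PLS are solvable in polynomial time. For least squares with data in binary, finding a stationary point is PLS-hard. For $q=1$ it is PLS-hard even with polynomially bounded data, and even to get within distance $\epsilon$ of an $\epsilon$-stationary point for an inverse polynomial $\epsilon$.
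\end{abstract}

\section{Introduction}
Many signals and images become sparse under a linear transform such as a discrete gradient or a wavelet frame. Given a data fitting function $\phi$, a matrix $B\in\R^{m\times n}$ and $\lambda>0$, this prior knowledge is expressed by the composite $\ell_0$ regularization problem
\begin{equation}\label{model:l0}
\min\{\phi(x)+\lambda\|Bx\|_0: x\in\R^n\}.
\end{equation}
Li and Zhang \cite{LZ} studied its capped $\ell_p$ approximations
\begin{equation}\label{model:cap}
\min\{\Psi(x):=\phi(x)+\lambda\psi_\gamma(Bx): x\in\R^n\},\qquad
\psi_\gamma(y):=\sum_{i=1}^m\min(\gamma|y_i|^p,1).
\end{equation}
They identified \eqref{model:cap} with a penalty method for \eqref{model:l0}, with penalty parameter $\gamma>0$, and proved existence, convergence and exactness theorems for its global minimizers.

The reason for passing from \eqref{model:l0} to \eqref{model:cap} is algorithmic. Global minimization of \eqref{model:cap} is still NP-hard \cite{AW}, so what a penalty method computes for each $\gamma$ is a local minimizer or a stationary point. The approach presumes that this can be done efficiently. In this paper we determine when the presumption is correct. Throughout,
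\begin{equation}\label{def:phi}
\phi(x)=\|Ax-b\|_q^q,\qquad p\ge1,\quad q\ge1,
\end{equation}
so that $\Psi$ is the minimum of $2^m$ convex functions.

The standard local algorithm is multi-stage convex relaxation \cite{Zhang10}. It starts from the convex problem without caps. It then repeatedly frees the entries of $Bx$ above the cap, penalizes the others, and solves again. For $p=1$ this is the DC algorithm for a polyhedral DC program, which terminates finitely \cite{PL}, but the bound given by that argument is exponential. Few stages suffice when $B=I$ and $A$ satisfies sparse eigenvalue conditions, under a sparse statistical model \cite{Zhang10,Zhang13}. For general data, the available theory gives convergence to stationary points or local minimizers, and rates for objective values or residuals; see \cite{ABS,BC,FW,PRA} and, for recent work, \cite{TWB,ZXQ}. We know of no polynomial bound, for general $A$ and $B$, on the work needed to reach a local minimizer of \eqref{model:cap}, and of no hardness result for this task.

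Related lower bounds concern other classes of functions. Computing a KKT point of a quadratic program is CLS-complete \cite{FGHS}, and computing a stationary point of a general smooth function is PLS-complete \cite{HZ}. Both results require exponentially high accuracy. For Lipschitz functions given by an oracle, one cannot efficiently get near an approximately stationary point \cite{KS}. For explicit piecewise affine functions, testing stationarity of a given point is hard \cite{TS}. The closest analogue of our first two results is the $k$-means method. It can take exponentially many steps \cite{Vattani} and can solve PSPACE-complete problems \cite{RW}, while a variant that moves one point at a time is polynomial in the size and the spread of the data \cite{HS}.

Our contributions are as follows.
\begin{itemize}
\item We change the multi-stage method in one respect: a step may free entries or penalize entries, but not both. For $q>1$ this method stops at an exact local minimizer after a number of steps polynomial in $\mu:=\max\{1,\|b\|_q^q/\lambda\}$. For least squares and $1\le p\le2$ the number is at most $4\mu^2$, for all $A$, $B$ and $\gamma$ (Theorem \ref{thm:poly}).
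\item The change is needed. The usual method takes exponentially many steps on least squares instances with $p=1$ and $\mu\le m^2$. Either $A$ or $B$ can be the identity (Theorem \ref{thm:exp} and Remark \ref{rem:identity}).
\item No algorithm removes the condition $q>1$, or replaces $\mu$ by the length of the input, unless every problem in PLS is solvable in polynomial time. This holds for every rational $p\ge1$ (Theorems \ref{thm:l1} and \ref{thm:l2}). For $q=1$ the hardness persists at inverse polynomial accuracy.
\end{itemize}

Section 2 introduces the algorithms and the notion of stationarity. Section 3 proves the polynomial bound. Section 4 constructs a piecewise linear function that encodes local search. It yields the exponential lower bound in Section 5 and the hardness results in Section 6. Section 7 concludes the paper.

\section{Convex pieces and stationary points}
This section fixes the terminology. Write $\N_m:=\{1,\dots,m\}$ and $\theta_i(x):=\gamma|(Bx)_i|^p$. For $T\subseteq\N_m$ define the convex \emph{piece}
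\[
\Psi_T(x):=\phi(x)+\lambda\sum_{i\notin T}\theta_i(x)+\lambda|T|,\qquad E(T):=\min_x\Psi_T(x).
\]
The minimum is attained, because $\Psi_T$ is a continuous level bounded function composed with a linear mapping. We have $\Psi=\min_T\Psi_T$. We call $T$ \emph{active} at $x$ if $\Psi_T(x)=\Psi(x)$. Equivalently, $\theta_i(x)\ge1$ for $i\in T$ and $\theta_i(x)\le1$ for $i\notin T$.

\begin{definition}
A point $x$ is \emph{$\epsilon$-stationary} if, for some $T$ active at $x$, the function $\Psi_T$ has a subgradient at $x$ of Euclidean norm at most $\epsilon$. It is \emph{stationary} if this holds with $\epsilon=0$.
\end{definition}

By the next lemma, lower bounds for this notion apply both to local minimizers and to the limiting critical points used in \cite{ABS}.

\begin{lemma}\label{lem:stat}
The following statements hold.
\begin{itemize}
\item[(i)] Every local minimizer of $\Psi$ is stationary.
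\item[(ii)] If $\Psi$ has a limiting subgradient at $x$ of norm at most $\epsilon$, then $x$ is $\epsilon$-stationary.
\item[(iii)] If $x$ minimizes $\Psi_T$, $\theta_i(x)>1$ for $i\in T$ and $\theta_i(x)<1$ for $i\notin T$, then $x$ is a local minimizer of $\Psi$.
\end{itemize}
\end{lemma}
\begin{proof}
A piece active at $y$ majorizes $\Psi$ and agrees with it at $y$. Hence every regular subgradient of $\Psi$ at $y$ is a subgradient of that piece. This gives (i). A limiting subgradient at $x$ is a limit of regular subgradients at points $y^k\to x$. Along a subsequence, one set $T$ is active at all $y^k$. It is active at $x$ by continuity, and the graph of $\partial\Psi_T$ is closed. This gives (ii). In (iii) the strict inequalities imply $\Psi=\Psi_T$ near $x$.
\end{proof}

We compare two algorithms. Both start from a set $T^0$, which is empty unless stated otherwise, and compute $x^k\in\arg\min\Psi_{T^k}$ for $k=0,1,\dots$.

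\medskip\noindent\textbf{Multi-stage method.} Put $T^{k+1}:=\{i:\theta_i(x^k)>1\}$. Stop if $T^{k+1}=T^k$.

\medskip\noindent\textbf{One-sided method.} Put
\[
I^+:=\{i\notin T^k:\theta_i(x^k)\ge1\},\qquad I^-:=\{i\in T^k:\theta_i(x^k)\le1\}.
\]
If both sets are empty, return $x^k$. Otherwise obtain $T^{k+1}$ from $T^k$ either by adding a nonempty subset of $I^+$ or by removing a nonempty subset of $I^-$.

\medskip
The class PLS consists of the local search problems in which an initial solution, the objective value and an improving neighbor, if there is one, are computable in polynomial time. The following problem is PLS-complete \cite{JPY}: given a Boolean circuit with integer output, find an input whose output cannot be increased by flipping one bit. We use it in the form below, with $+1$ standing for true.

\begin{definition}
An \emph{improvement instance} is a pair of Boolean circuits computing maps $P:\{\pm1\}^d\to\{0,\dots,2^L-1\}$ and $N:\{\pm1\}^d\to\{\pm1\}^d$ with two properties. First, $P(N(w))>P(w)$ whenever $N(w)\ne w$. Second, if $P_1(w),\dots,P_L(w)$ are the binary digits of $P(w)$, most significant first, then $P_1(w)=1$ exactly when $N(w)=w$. A \emph{solution} is a word $w$ with $N(w)=w$.
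\end{definition}

\begin{proposition}\label{prop:pls}
Solving improvement instances is PLS-hard. For $p,q\in\{1,2\}$ and rational data, finding a stationary point of \eqref{model:cap} belongs to PLS.
\end{proposition}
\begin{proof}
Given a circuit with integer output, let $N(w)$ be the first improving neighbor of $w$, or $w$ if there is none. Obtain $P(w)$ by prefixing the output with a digit that indicates whether $N(w)=w$. This proves the first claim.

For the second, $E(T)$ and a minimizer $x$ of $\Psi_T$ are computable in polynomial time by convex quadratic programming \cite{KTK}. Let the neighbor of $T$ be $T':=\{i:\theta_i(x)>1\}$. Then $E(T')\le\Psi(x)\le E(T)$. If $T'$ is not an improvement, then $T$ is active at $x$, and $x$ is stationary.
\end{proof}

\section{Polynomial termination of the one-sided method}
In this section $q>1$, $\alpha:=\min\{q,2\}$ and $\mu:=\max\{1,\|b\|_q^q/\lambda\}$. We show that every update of the one-sided method lowers $E$ by a fixed amount.

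For $p=2$ it is known that global minimizers stay away from the cap, by a margin that depends on the matrices \cite{Nikolova}. To obtain an estimate free of the matrices, we use the direction of $x$ itself. Along this direction every piece is smooth, and all the nonzero $\theta_i$ change at the same relative rate.

\begin{lemma}\label{lem:radial}
There is $C\ge1$, depending only on $p$ and $q$, such that every minimizer $x$ of a piece $\Psi_T$ satisfies
\[
\Psi_T((1+t)x)\le E(T)+C\lambda\mu|t|^\alpha\qquad\text{for }|t|\le1.
\]
If $q=2$ and $p\le2$, one can take $C=1$.
\end{lemma}
\begin{proof}
Put $\Pi:=\lambda\sum_{i\notin T}\theta_i(x)$ and
\[
f(t):=\Psi_T((1+t)x)=\|Ax-b+tAx\|_q^q+(1+t)^p\Pi+\lambda|T|.
\]
Since $q>1$, the function $f$ is differentiable at its minimizer $0$, so $f'(0)=0$. From $\Psi_T(x)\le\Psi_T(0)$ we get $\Pi\le\|b\|_q^q$, $\|Ax-b\|_q\le\|b\|_q$ and $\|Ax\|_q\le2\|b\|_q$.

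For real $a,h$ we have
\[
|a+h|^q-|a|^q-q\sgn(a)|a|^{q-1}h\le C_q(|a|+|h|)^{q-\alpha}|h|^\alpha.
\]
This follows from H\"older continuity of the derivative when $q\le2$, and from Taylor's formula when $q\ge2$. Also $(1+t)^p-1-pt\le C_pt^2$ for $|t|\le1$. Applying the first inequality to each coordinate gives
\[
f(t)-f(0)\le(3^qC_q+C_p)\|b\|_q^q|t|^\alpha,
\]
which proves the first claim.

Now let $q=2$ and $p\le2$. Multiplying $(1+t)^{p-1}\le1+(p-1)t$ by $1+t$ gives $(1+t)^p\le1+pt+(p-1)t^2$. Hence $f(t)-f(0)\le(\|Ax\|_2^2+(p-1)\Pi)t^2$. The equation $f'(0)=0$ is equivalent to
\[
\|Ax\|_2^2+p\Pi=\|b\|_2^2-\|Ax-b\|_2^2,
\]
and the second claim follows.
\end{proof}

\begin{lemma}\label{lem:decrease}
Every update of the one-sided method satisfies
\[
E(T^{k+1})\le E(T^k)-\tfrac{\lambda}{2}(2C\mu)^{-1/(\alpha-1)}.
\]
\end{lemma}
\begin{proof}
Let $t:=(2C\mu)^{-1/(\alpha-1)}\in(0,1)$. If the update adds $I\subseteq I^+$, put $y:=(1+t)x^k$. Then $\theta_i(y)\ge(1+t)^p\ge1+t$ for $i\in I$, so
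\[
\Psi_{T^{k+1}}(y)=\Psi_{T^k}(y)-\lambda\sum_{i\in I}(\theta_i(y)-1)\le\Psi_{T^k}(y)-\lambda t.
\]
If it removes $I\subseteq I^-$, put $y:=(1-t)x^k$. Then $\theta_i(y)\le(1-t)^p\le1-t$ for $i\in I$, so
\[
\Psi_{T^{k+1}}(y)=\Psi_{T^k}(y)-\lambda\sum_{i\in I}(1-\theta_i(y))\le\Psi_{T^k}(y)-\lambda t.
\]
In both cases Lemma \ref{lem:radial} gives $E(T^{k+1})\le E(T^k)+C\lambda\mu t^\alpha-\lambda t=E(T^k)-\lambda t/2$.
\end{proof}

The main result of this section follows.

\begin{theorem}\label{thm:poly}
Let $p\ge1$ and $q>1$. For arbitrary $A$, $B$, $b$, $\lambda$, $\gamma$ and $T^0$, the one-sided method stops after at most
\[
2(2C\mu)^{1/(\alpha-1)}(\mu+|T^0|)
\]
updates. It returns a local minimizer $x$ of problem \eqref{model:cap} with $\Psi(x)\le E(T^0)$. For $q=2$, $p\le2$ and $T^0=\emptyset$, there are at most $4\mu^2$ updates.
\end{theorem}
\begin{proof}
We have $E\ge0$ and $E(T^0)\le\Psi_{T^0}(0)\le\lambda(\mu+|T^0|)$. Lemma \ref{lem:decrease} therefore bounds the number of updates. At termination, Lemma \ref{lem:stat}(iii) applies and $\Psi(x^k)=E(T^k)\le E(T^0)$.
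\end{proof}

For $q=2$ and $p\in\{1,2\}$, an exact local minimizer is thus computable in time polynomial in $\mu$ and the length of the input. The bound is uniform in $\gamma$ and allows warm starts, so it does not deteriorate along a penalty method with $\gamma\to\infty$.

\section{A piecewise linear function encoding local search}
In this section we build the function used in all our lower bounds. Its variables live on geometrically decreasing scales. Evaluating a circuit from large scales down to small ones is a familiar device in PLS reductions \cite{SY}. The difficulty is to carry the result back up while keeping all slopes polynomially bounded. We do this with blocks called latches. A latch rests at the apex of a cone, where a small hint selects one ray of the cone. The function decreases along that ray exactly when the ray encodes a correct computation with prescribed output digits.

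\subsection{Registers and latches}
Fix an improvement instance. Let $V$ be the set of wires of the circuit for $P$, including its inputs, and let $o_1,\dots,o_L$ be its output wires. The \emph{transcript} $\tr(w)\in\{\pm1\}^V$ lists the values of the wires on input $w$. The transcripts are exactly the vectors satisfying a set $\mathcal C$ of clauses, with a bounded number of clauses per gate. Here a clause is a set $S$ of pairs $(v,\varepsilon)\in V\times\{\pm1\}$ with distinct wires, and $\tau$ satisfies it if $\tau_v=\varepsilon$ for some pair. Put $K:=|\mathcal C|+L+1$.

The \emph{selector} is a second circuit of polynomial size. It takes $L$ words, chooses among them a word $w^*$ with the largest value of $P$, and outputs $\tr(N(w^*))$. We arrange it in layers $1,\dots,D$. Layer $1$ holds the inputs and layer $D$ holds the outputs. Each gate after layer $1$ is a copy of one gate, or the NAND of two gates, of the preceding layer. Put $H:=L+D-1$.

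Let $R$ be a positive integer, specified below. For a parameter $s>0$ put $Q:=4R^2$ and $\rho_k:=sQ^{-k}$. The variables are partitioned into blocks of two kinds, and each block has one of the $\rho_k$ as its scale.

A \emph{register} of scale $\rho$ is a single variable $z$. It has an \emph{input} $t$, which is an affine function of other blocks, and contributes
\begin{equation}\label{def:register}
R|z-\rho|+R|z+\rho|-|Rz+t|.
\end{equation}
A \emph{latch} of scale $\rho$ and level $l\in\N_L$ has variables $a\in\R$ and $y\in\R^V$. It has a \emph{hint} $(z_v)_{v\in V}$, which is a family of registers, and contributes
\begin{equation}\label{def:latch}
\begin{split}
&RK(|a|+|a-\rho|)+K\sum_{v\in V}\bigl(R|a-y_v|+R|a+y_v|-Ra-|Ry_v+z_v|\bigr)\\
&\quad+R\sum_{S\in\mathcal C}\Bigl((2-|S|)a-\sum_{(v,\varepsilon)\in S}\varepsilon y_v\Bigr)_+-Ry_{o_l}
+\sum_{j<l}\min\{R(a-y_{o_j}),\,2a_j-\rho_{2j}\}.
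\end{split}
\end{equation}
The blocks, and the variables $a_j$ in this formula, are specified as follows.
\begin{itemize}
\item For $l\in\N_L$ and $l\le k\le H$ there is a latch $(l,k)$ of level $l$ and scale $\rho_{2k}$. The latch $(l,l)$ is called \emph{head} $l$, and $a_l$ denotes its variable $a$.
\item Latch $(l,k)$ has a \emph{bank} of registers of scale $\rho_{2k+1}$, indexed by $V$. Their inputs are its variables $y_v$.
\item Each gate in layer $i$ of the selector has a register of scale $\rho_{2L+2i+1}$. In layer $1$, the inputs for the $l$-th word are the registers of the input wires in the bank of head $l$. In later layers, the input is $z'$ for a copy of $z'$, and $\rho'-z'-z''$ for the NAND of $z'$ and $z''$, where $\rho'$ is the scale of the preceding layer.
\item The hint of latch $(l,k)$ is the bank of latch $(l,k+1)$ if $k<H$, and layer $D$ if $k=H$. In both cases it has scale $\rho_{2k+3}$.
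\end{itemize}

Let $u$ collect all variables, and let $F$ be twice the sum of all contributions. Using $2t_+=t+|t|$ and $2\min\{t,t'\}=t+t'-|t'-t|$, we write
\[
F=\sum_i|g_i|+c-\sum_{r=1}^{n_h}|h_r|.
\]
Here $g_i$, $c$ and $h_r$ are linear forms in $u$ and the $\rho_k$, with integer coefficients. Each $g_i$ involves only one block and the scale of that block. The forms $h_r$ are
\[
2(Rz+t),\qquad 2K(Ry_v+z_v),\qquad 2a_j-\rho_{2j}-R(a-y_{o_j}).
\]
Their number $n_h$ does not depend on $R$. We set $R:=(|V|+1)(Kn_h+2)$.

Let $M$ be an integer that bounds $Q$, the number of variables, and the sum of the absolute values of all coefficients of all the forms. We can take $M$ polynomial in the size of the instance. We write $F(u,s)$ when the dependence on $s$ matters.

For $\sigma\in\{\pm1\}^{n_h}$ define the convex function
\[
F_\sigma:=\sum_i|g_i|+c-\sum_r\sigma_rh_r.
\]
The vector $\sigma$ assigns a sign to each register and a vector $\tau\in\{\pm1\}^V$ to each latch. We say that these blocks \emph{hold} those values. It also assigns to each latch of level $l$ the set $J$ of indices $j<l$ whose form of the third kind has sign $+1$. In $F_\sigma$, the minimum in \eqref{def:latch} is replaced by its first argument if $j\in J$, and by its second argument otherwise.

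We call the latch \emph{on} if $\tau$ is a transcript with $\tau_{o_j}=1$ for all $j\in J\cup\{l\}$, and \emph{off} otherwise. For $s=1$, define a point $u(\sigma)$ as follows. A register equals its scale times its sign. A latch that is on has $(a,y)=(\rho,\rho\tau)$, and a latch that is off has $(a,y)=0$.

\subsection{Properties of the functions $F_\sigma$}
We first show that $su(\sigma)$ is a sharp minimizer of $F_\sigma$.

\begin{lemma}\label{lem:sharp}
Fix $s>0$ and $\sigma$. Then $F_\sigma$ is a sum of functions of single blocks, and for all $u$,
\begin{equation}\label{eq:sharp}
F_\sigma(u,s)-F_\sigma(su(\sigma),s)\ge4\|u-su(\sigma)\|_1.
\end{equation}
\end{lemma}
\begin{proof}
Once the signs are fixed, each contribution is the sum of an \emph{own part}, depending only on its block, and an affine function of other blocks. This gives the first claim.

For a register with sign $\varepsilon$, the own part is $R(|z-\rho|+|z+\rho|-\varepsilon z)$. It exceeds its value at $\varepsilon\rho$ by at least $R|z-\varepsilon\rho|$.

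For a latch, the own part is $R$ times
\[
K(|a|+|a-\rho|)+K\sum_v\bigl(|a-y_v|+|a+y_v|-a-\tau_vy_v\bigr)+\Gamma(a,y),
\]
where
\[
\Gamma(a,y):=\sum_{S\in\mathcal C}\Bigl((2-|S|)a-\sum_{(v,\varepsilon)\in S}\varepsilon y_v\Bigr)_++\sum_{j\in J\cup\{l\}}(a-y_{o_j})-a.
\]
The summand indexed by $v$ is at least $|y_v-a\tau_v|$. It vanishes when $y_v=a\tau_v$ and $a\ge0$.

Let $\nu\le K-1$ be the number of clauses violated by $\tau$ plus the number of $j\in J\cup\{l\}$ with $\tau_{o_j}=-1$. For $a\ge0$ we have $\Gamma(a,a\tau)=(2\nu-1)a$. By convexity, $\Gamma(a,a\tau)\ge(2\nu-1)a$ for all $a$. Moreover, $\Gamma$ is $(K-1)$-Lipschitz in $y$ for the $\ell_1$ norm. Hence the own part is at least $R$ times
\[
K(|a|+|a-\rho|)+(2\nu-1)a+\|y-a\tau\|_1,
\]
with equality when $y=a\tau$ and $a\ge0$.

Put $a^*:=\rho$ if $\nu=0$, that is, if the latch is on, and $a^*:=0$ otherwise. Comparing slopes in $a$, we find that the own part exceeds its value at $(a^*,a^*\tau)$ by at least
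\[
R\bigl(|a-a^*|+\|y-a\tau\|_1\bigr)\ge\frac{R}{|V|+1}\|(a,y)-(a^*,a^*\tau)\|_1.
\]
After doubling, the own parts thus grow by at least $(2Kn_h+4)\|u-su(\sigma)\|_1$. Each of the $n_h$ concave terms contributes a coefficient of absolute value at most $2K$ to any variable of another block. Subtracting these contributions gives \eqref{eq:sharp}.
\end{proof}

For the rest of this section let $s=1$. Let $\bar\rho_r$ be the largest scale of a variable in $h_r$. We call $r$ \emph{decisive} for $\sigma$ if $|h_r(u(\sigma))|\ge Q^{-3}\bar\rho_r$.

\begin{lemma}\label{lem:signs}
For every $\sigma$, all the numbers $h_r(u(\sigma))$ are nonzero. The vector $\sigma^+$ of their signs is obtained from $\sigma$ by the following rules.
\begin{itemize}
\item[(i)] The bank of a latch that is off keeps its signs. Every other register takes the sign of its input at $u(\sigma)$, and its index is decisive.
\item[(ii)] A latch that is on keeps its vector $\tau$. A latch that is off takes the vector held by its hint, and the corresponding indices are decisive.
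\item[(iii)] The set $J$ of a latch of level $l$ becomes $\{j<l:\text{head }j\text{ is on}\}$, and the corresponding indices are decisive.
\end{itemize}
\end{lemma}
\begin{proof}
The input of a register of scale $\rho$ involves variables of a single scale $\rho'\ge Q\rho$. For the bank of a latch that is off, $t=0$. Otherwise $|t|\ge\rho'$, while $|Rz|\le\rho'/4$. This proves (i).

For a latch of scale $\rho$, we have $|z_v|=Q^{-3}\rho$, while $Ry_v$ is $R\rho\tau_v$ or $0$. This proves (ii).

Finally, $2a_j-\rho_{2j}$ equals $\rho_{2j}$ if head $j$ is on and $-\rho_{2j}$ otherwise. Since $0\le R(a-y_{o_j})\le2R\rho\le\rho_{2j}/2$, we obtain (iii).
\end{proof}

We call $\sigma$ \emph{consistent} if $\sigma_r=\sigma_r^+$ for every decisive $r$.

\begin{proposition}\label{prop:solution}
If $\sigma$ is consistent, then head $1$ is on and holds the transcript of a solution.
\end{proposition}
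\begin{proof}
Let $\beta_l:=1$ if head $l$ is on and $\beta_l:=0$ otherwise. Let $\beta$ be the integer with binary digits $\beta_1,\dots,\beta_L$. Call a word $w$, and also its transcript, \emph{$l$-admissible} if $P_l(w)=1$ and $P_j(w)\ge\beta_j$ for $j<l$.

By Lemma \ref{lem:signs}(iii), a latch of level $l$ is on exactly when it holds an $l$-admissible transcript. By (i), its bank then holds the same transcript. By (ii), a latch that is off holds the same vector as its hint. Consequently, if the hint of a latch of level $l$ holds an $l$-admissible transcript, then the latch is on and its bank also holds an $l$-admissible transcript. Downward induction on $k$ shows that
\begin{equation}\label{eq:ladder}
\beta_l=1\quad\text{whenever layer $D$ holds an $l$-admissible transcript.}
\end{equation}

Let $w^l$ be the word held by the input wires in the bank of head $l$. By (i), layer $D$ holds $\tr(N(w^*))$, where $w^*$ maximizes $P$ among $w^1,\dots,w^L$.

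We claim that $P(w^*)\ge\beta$. This is clear if $\beta=0$. Otherwise take the largest $l$ with $\beta_l=1$. Then $w^l$ is $l$-admissible, so $P_j(w^l)\ge\beta_j$ for every $j$, and the claim follows.

Suppose that $P(N(w^*))>\beta$, and let $l$ be the first digit where these integers differ. Then $\beta_l=0$ and $N(w^*)$ is $l$-admissible, contrary to \eqref{eq:ladder}. Therefore
\[
P(N(w^*))\le\beta\le P(w^*).
\]
This forces $N(w^*)=w^*$ and $\beta=P(w^*)$, so $\beta_1=1$. Thus head $1$ is on. It holds the transcript of a word $w$ with $P_1(w)=1$, which is a solution.
\end{proof}

The iteration $\sigma\mapsto\sigma^+$ cannot find a solution faster than the map $N$ does.

\begin{proposition}\label{prop:orbit}
For every word $w^0$ there is $\sigma^0$ with the following property. If $\sigma^{k+1}:=(\sigma^k)^+$ for $k\ge0$, and $\sigma^k$ is consistent, then $\{N^i(w^0):0\le i\le k+1\}$ contains a solution.
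\end{proposition}
\begin{proof}
Put $O_k:=\{N^i(w^0):0\le i\le k\}$. In $\sigma^0$, let every latch and every bank hold $\tr(w^0)$, let the layers hold the values of the selector on $(w^0,\dots,w^0)$, and let all sets $J$ be empty. We prove two statements about $\sigma^k$ by induction:
\begin{itemize}
\item every latch and every bank holds the transcript of a word in $O_{k+1}$;
\item every layer holds the values that it takes on some $L$-tuple of words in $O_k$, where the tuple may depend on the layer.
\end{itemize}
They hold for $k=0$. If they hold for $k$, then layer $D$ holds the transcript of a word in $O_{k+1}$, and hence so does every hint. By Lemma \ref{lem:signs}, in the next step each latch keeps its vector or copies its hint, and each bank keeps its vector or copies its latch. Layer $1$ copies words in $O_{k+1}$, and each later layer is computed from the preceding one. This completes the induction. Now apply Proposition \ref{prop:solution}.
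\end{proof}

\section{Exponential running time of the multi-stage method}
The proof of Lemma \ref{lem:decrease} fails when one step both frees and penalizes entries, because their effects in the radial direction can cancel. In this section we make them cancel exactly. The multi-stage method then carries out the iteration $\sigma\mapsto\sigma^+$.

Let $p=1$, $\lambda=\gamma=1$ and $\kappa:=1/(10M)$. The variable is $x=(u,\xi_0,\xi_1,\xi_2)$, and all forms are evaluated at $s=\kappa\xi_2$, so that they are linear in $x$. Put
\[
\phi(x):=\|x-b\|_2^2,\qquad b:=(0,\ 1+n_h/2,\ 3+n_h/2,\ 1).
\]
Given $\sigma^0$, let the entries of $Bx$ be
\[
g_i,\qquad c+M\kappa\xi_2,\qquad \xi_0+h_r,\qquad \xi_0-h_r,\qquad \xi_1-\xi_0-\sigma_r^0h_r,
\]
for all $i$ and $r$. We call the entries of the last kind \emph{starters}. Let $T_\sigma$ consist of the starters and the entries $\xi_0+\sigma_rh_r$.

\begin{lemma}\label{lem:simulate}
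One step of the multi-stage method maps $T_\sigma$ to $T_{\sigma^+}$, and maps $\emptyset$ to $T_{(\sigma^0)^+}$. At the minimizers of these pieces, no $\theta_i$ equals $1$.
\end{lemma}
\begin{proof}
Dropping the absolute values from $c+M\kappa\xi_2$ and from the entries $\xi_0-\sigma_rh_r$ gives
\begin{equation}\label{eq:minorant}
\Psi_{T_\sigma}(x)-|T_\sigma|\ge\Theta_\sigma(x):=\|x-b\|_2^2+F_\sigma(u,\kappa\xi_2)+M\kappa\xi_2+n_h\xi_0.
\end{equation}
The function $\Theta_\sigma$ is strictly convex, and its minimizer has $\xi_0=1$ and $\xi_1=3+n_h/2$.

For fixed $\xi_2\in(0,2)$, the gradient of $\|u\|_2^2$ at $\kappa\xi_2u(\sigma)$ has maximum norm less than $4$. By Lemma \ref{lem:sharp}, this point minimizes $\Theta_\sigma$ in $u$. After substitution, the terms depending on $\xi_2$ are $(\xi_2-1)^2+c_1\xi_2+c_2\xi_2^2$. Here $c_2\ge0$, and $0\le c_1\le1/5$ because $|F_\sigma(u(\sigma),1)|\le M$. This quadratic has its minimum in $(0,1]$. We have thus found a local minimizer of $\Theta_\sigma$, which is global by convexity.

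At this point $|g_i|,|h_r|\le1/10$ and $0\le c+M\kappa\xi_2\le1/5$. So equality holds in \eqref{eq:minorant}, and the point is the unique minimizer of $\Psi_{T_\sigma}$. The starters exceed $1$. By Lemma \ref{lem:signs}, we have $\xi_0+\sigma_r^+h_r>1$ and $0<\xi_0-\sigma_r^+h_r<1$. Hence the next set is $T_{\sigma^+}$.

For the empty set, the sum of $\xi_0+\sigma_r^0h_r$ and the $r$-th starter is $\xi_1$. Therefore $\Psi_\emptyset\ge\Theta_{\sigma^0}+n_h\xi_1$. The same argument applies, now with $\xi_1=3$.
\end{proof}

\begin{theorem}\label{thm:exp}
For every $d\ge1$ there is an instance of problem \eqref{model:cap} of size polynomial in $d$, with $p=1$, $q=2$, $A=I$, $\lambda=\gamma=1$ and $\|b\|_2^2\le m^2$, on which the multi-stage method solves at least $2^d-1$ subproblems. On the same instance the one-sided method makes at most $4m^4$ updates.
\end{theorem}
\begin{proof}
Identify words with the integers $0,\dots,2^d-1$. Let $N(w):=\min\{w+1,2^d-1\}$, and let $P(w)$ be $w$ prefixed with a digit indicating whether $w=2^d-1$. Take $w^0=0$ and $\sigma^0$ from Proposition \ref{prop:orbit}.

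By Lemma \ref{lem:simulate}, $T^k=T_{\sigma^k}$ for $k\ge1$. If the method stops after computing $x^k$, then $\sigma^{k+1}=\sigma^k$, so $\sigma^k$ is consistent. Proposition \ref{prop:orbit} gives $k+1\ge2^d-1$. Since $m\ge3n_h+1$ and $n_h\ge2$, we have $\|b\|_2^2\le m^2$. The last claim follows from Theorem \ref{thm:poly}.
\end{proof}

\begin{remark}\label{rem:identity}
The lower bound also holds in the non-composite setting of \cite{Zhang10}. The matrix $B$ above is injective. With $B^\dagger$ its pseudoinverse, consider
\[
\|B^\dagger z-b\|_2^2+\Lambda\|(I-BB^\dagger)z\|_2^2+\psi_1(z),\qquad z\in\R^m.
\]
As $\Lambda\to\infty$, the minimizer of each piece converges to the image under $B$ of the minimizer of the corresponding piece above. There are finitely many pieces, and Lemma \ref{lem:simulate} excludes ties. So the sets $T^k$ are unchanged for large $\Lambda$. The value of $\mu$ is also unchanged.
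\end{remark}

\section{Hardness of local minimization for problem \eqref{model:cap}}
Theorem \ref{thm:poly} requires $q>1$, and its bound is polynomial in $\mu$ rather than in $\log\mu$. In this section we show that these two restrictions belong to the problem itself. We fix a rational $p\ge1$.

\subsection{When $\phi$ is the $\ell_1$ norm composed with an affine mapping}
In this case the data fitting function supplies the terms $|g_i|$, and the caps supply the terms $-|h_r|$. Fix $s:=1/(C_0M^2)$. We choose the integer $C_0\ge4$, depending only on $p$, so that
\begin{equation}\label{eq:slope}
|\omega^{p-1}-1|\le\frac1{2M}\qquad\text{whenever }|\omega-1|\le2Ms.
\end{equation}
For $x=(u,\omega)$ with $\omega\in\R^{n_h}$, put
\[
\phi(x):=\sum_i|g_i(u)|+\Bigl|1+c(u)-\sum_rh_r(u)\Bigr|+3\sum_r|\omega_r-1-2h_r(u)|,
\]
and let $\Psi:=\phi+\frac1p\psi_1$. Thus $B=I$, $\gamma=1$ and $\lambda=1/p$.

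\begin{lemma}\label{lem:l1}
Given $T$, put $\sigma_r:=1$ if the index of $\omega_r$ lies in $T$, and $\sigma_r:=-1$ otherwise. Let $x^*=(u^*,\omega^*)$, where $u^*:=su(\sigma)$ and $\omega_r^*:=1+2h_r(u^*)$. Then for all $x$,
\[
\Psi_T(x)-\Psi_T(x^*)\ge\frac{2}{2M+1}\|x-x^*\|_1.
\]
\end{lemma}
\begin{proof}
Put $\delta_r:=h_r(u)-h_r(u^*)$ and $e_r:=\omega_r-1-2h_r(u)$. Then $\omega_r-\omega_r^*=e_r+2\delta_r$ and $\sum_r|\delta_r|\le M\|u-u^*\|_1$.

We bound each term $|x_i|^p/p$ of $\Psi_T$ from below by a supporting line at $x_i^*$. For coordinates of $u$, its slope has absolute value at most $1$. For $\omega_r$, its slope $\zeta_r$ satisfies $|\zeta_r-1|\le1/(2M)$ by \eqref{eq:slope}. We also drop the absolute value from the middle term of $\phi$, whose argument is positive at $u^*$. This gives
\[
\begin{split}
\Psi_T(x)-\Psi_T(x^*)\ge{}&F_\sigma(u)-F_\sigma(u^*)-\|u-u^*\|_1+3\|e\|_1\\
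&+\sum_{r:\,\sigma_r=-1}\bigl(\zeta_re_r+2(\zeta_r-1)\delta_r\bigr).
\end{split}
\]
By Lemma \ref{lem:sharp}, the right side is at least $2\|u-u^*\|_1+\|e\|_1$. Finally, $\|x-x^*\|_1\le(2M+1)\|u-u^*\|_1+\|e\|_1$.
\end{proof}

\begin{theorem}\label{thm:l1}
It is PLS-hard to find a point within Euclidean distance $\epsilon$ of an $\epsilon$-stationary point of
\[
\|Ax-b\|_1+\frac1p\sum_{i=1}^n\min(|x_i|^p,1).
\]
This holds even when $A$ is an integer matrix, $b$ is rational, and $\sum_{i,j}|A_{ij}|$, $\|b\|_1$ and $1/\epsilon$ are bounded by a polynomial in $n$. For $p\in\{1,2\}$ the problem is PLS-complete.
\end{theorem}
\begin{proof}
Use the function constructed above, with $\epsilon:=s/(2M^2)$. The data are computable in polynomial time and have the stated bounds.

Let $x$ be $\epsilon$-stationary through an active set $T$, and take $\sigma$ and $x^*$ from Lemma \ref{lem:l1}. By convexity, $\Psi_T(x)-\Psi_T(x^*)\le\epsilon\|x-x^*\|_2$. Since $\epsilon<2/(2M+1)$, the lemma gives $x=x^*$. As $T$ is active and $\omega^*_r>0$, we have $\sigma_rh_r(u^*)\ge0$ for all $r$. Hence $\sigma$ is consistent.

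By Proposition \ref{prop:solution}, the variable $y$ of head $1$ equals $sQ^{-2}\tr(w)$ for a solution $w$. Since $sQ^{-2}\ge2\epsilon$, the word $w$ can be read from the signs of any point within distance $\epsilon$ of $x$. Proposition \ref{prop:pls} completes the proof.
\end{proof}

\subsection{When $\phi$ is the least squares function}
For $p>1$ all the pieces are now smooth, so the terms $|g_i|$ must be imitated. We replace each of them by a quadratic with many small concave kinks. For $\eta>0$ put $t_j:=\eta(1+j/M)$ and
\begin{equation}\label{def:chi}
\chi_\eta(t):=\frac{t^2}{2\eta}-\frac1{2M}\sum_{j=1}^{2M^{10}}\bigl(|t-t_j|+|t+t_j|\bigr).
\end{equation}
We show in the Appendix that each one-sided derivative $\chi_\eta'(t)$ satisfies
\begin{equation}\label{eq:chi}
\chi_\eta'(t)(t-t^*)\ge|t|-|t^*|-\frac{|t-t^*|}{M}-\eta\qquad\text{whenever }|t^*|\le2M^9\eta.
\end{equation}

Let $s=1$. If $g_i$ belongs to a block of scale $\rho$, put $\eta_i:=\rho/(2M^8)$. Define
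\[
G(u):=\sum_i\chi_{\eta_i}(g_i(u))+c(u)-\sum_r|h_r(u)|.
\]
The quadratic part of $G$ is positive definite, because the $g_i$ include multiples of $z-\rho$, $a$ and $a-y_v$ for all blocks. Each $1/(2\eta_i)$ is the square of an integer, since $Q$ is a square. Using $-|t|=\min\{2t,0\}-t$ and completing the square, we can therefore write, up to a constant,
\[
G(u)=\|\bar Au-\bar b\|_2^2+\sum_{j=1}^m\min\{f_j(u),0\}.
\]
Here $\bar A$ has full column rank, the $f_j$ are affine, and all data are rational and computable in polynomial time.

For $T\subseteq\N_m$, let $u^T$ minimize $\|\bar Au-\bar b\|_2^2+\sum_{j\notin T}f_j(u)$. We call $T$ \emph{stable} if $f_j(u^T)\ge0$ for $j\in T$ and $f_j(u^T)\le0$ for $j\notin T$.

\begin{lemma}\label{lem:l2}
If $T$ is stable, then the variable $y$ of head $1$ in $u^T$ satisfies $\|y-Q^{-2}\tr(w)\|_\infty\le M^{-7}Q^{-2}$ for a solution $w$.
\end{lemma}
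\begin{proof}
Put $u:=u^T$. Stability and the optimality condition for $u^T$ give signs $\sigma_r$ with $\sigma_rh_r(u)\ge0$, and one-sided derivatives, such that
\[
\sum_i\chi_{\eta_i}'(g_i(u))\nabla g_i+\nabla c-\sum_r\sigma_r\nabla h_r=0.
\]
Fix a block of scale $\rho$, and put $\eta:=\rho/(2M^8)$. Let $\Delta$ agree with $u-u(\sigma)$ on this block and vanish elsewhere. At most $M$ forms $g_i$ belong to the block, and they satisfy $|g_i(u(\sigma))|\le M\rho=2M^9\eta$. Take the inner product of the last equation with $\Delta$. Then \eqref{eq:chi} and Lemma \ref{lem:sharp} give
\[
0\ge F_\sigma(u(\sigma)+\Delta)-F_\sigma(u(\sigma))-\|\Delta\|_1-M\eta\ge3\|\Delta\|_1-M\eta.
\]
Thus $\|\Delta\|_1\le M^{-7}\rho$ in every block. It follows that
\[
|h_r(u)-h_r(u(\sigma))|\le M^{-6}\bar\rho_r<Q^{-3}\bar\rho_r.
\]
For decisive $r$, the number $h_r(u)$ therefore has sign $\sigma_r^+$. Hence $\sigma$ is consistent, and Proposition \ref{prop:solution} applies.
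\end{proof}

\begin{theorem}\label{thm:l2}
For $q=2$ and rational data in binary, finding a stationary point of problem \eqref{model:cap} is PLS-hard. So is finding a point within a prescribed inverse polynomial distance of a stationary point. For $p\in\{1,2\}$ both problems are PLS-complete.
\end{theorem}
\begin{proof}
Let $\vartheta\in(0,1)$ be rational. For $x=(u,\xi)$ with $\xi\in\R$, put
\[
\phi(x):=\|\bar Au-\bar b\|_2^2+\vartheta^{-4}(\xi-1)^2,\qquad
(Bx)_j:=\xi+\vartheta\bigl(\langle\nabla f_j,u\rangle+f_j(0)\xi\bigr),
\]
with $\gamma:=1$ and $\lambda:=1/(p\vartheta)$. Below, the constants in $O(\cdot)$ are independent of $\vartheta$, $T$ and $x$. By Cramer's rule they are at most $2^{\pi}$, where $\pi$ is a fixed polynomial in the size of the instance.

Let $x$ be stationary through an active set $T$. For $j\notin T$ we have $|(Bx)_j|\le1$. Hence there are subgradients $\zeta_j\in[-1,1]$ of $|\cdot|^p/p$ at $(Bx)_j$ such that
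\begin{align}
2\bar A^\top(\bar Au-\bar b)+\sum_{j\notin T}\zeta_j\nabla f_j&=0,\label{eq:ku}\\
2\vartheta^{-4}(\xi-1)+\sum_{j\notin T}\zeta_j\bigl(\vartheta^{-1}+f_j(0)\bigr)&=0.\label{eq:kxi}
\end{align}
Equation \eqref{eq:ku} gives $u=O(1)$, and \eqref{eq:kxi} gives $\xi=1+O(\vartheta^3)$. Consequently
\begin{equation}\label{eq:rows}
(Bx)_j=1+\vartheta f_j(u)+O(\vartheta^3).
\end{equation}
For small $\vartheta$, these entries lie in $[1/2,3/2]$ and $\zeta_j=1+O(\vartheta)$. Comparing \eqref{eq:ku} with the equation for $u^T$ gives $u=u^T+O(\vartheta)$.

Since $T$ is active, \eqref{eq:rows} now implies $f_j(u^T)\ge-O(\vartheta)$ for $j\in T$ and $f_j(u^T)\le O(\vartheta)$ for $j\notin T$. The numbers $f_j(u^T)$ are rationals of polynomial length, uniformly in $T$. Each is therefore zero or at least $2^{-\pi'}$ in absolute value, for another polynomial $\pi'$. We can thus choose $\vartheta$ of polynomial length so that $T$ is stable and $\|u-u^T\|_\infty\le Q^{-2}/4$.

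By Lemma \ref{lem:l2}, a solution can be read from the signs of any point within distance $1/(4M^2)$ of $x$. Proposition \ref{prop:pls} completes the proof.
\end{proof}

\section{Conclusions and extensions}
The cost of local minimization for the capped $\ell_p$ problem is governed by the smoothness of the data fitting function and by the ratio $\mu$. When $q>1$ and $\mu$ is polynomially bounded, one-sided updates reach an exact local minimizer after polynomially many convex subproblems, whereas the usual updates may not. If either condition is dropped, the problem becomes PLS-hard.

Section 3 uses only that each $\theta_i$ is nonnegative, convex and positively homogeneous of degree $p$, and that the pieces attain their minima. Theorem \ref{thm:poly} therefore holds unchanged for the group regularizers with $\theta_i(x)=\gamma\|D_ix\|_2^p$, including isotropic discrete gradients.

Three cases are not covered. We do not treat $p<1$, where the pieces are nonconvex. The explicit exponential lower bound is proved only for $p=1$. The hardness results apply to local minimizers and limiting critical points, but not to the weaker notion of Clarke stationarity, which allows convex combinations of active pieces.

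\section{Appendix}
\begin{lemma}
The function $\chi_\eta$ defined by \eqref{def:chi} satisfies \eqref{eq:chi}.
\end{lemma}
\begin{proof}
Since $\chi_\eta$ is even, we may assume $t\ge0$. Let $\bar t:=t_{2M^{10}}$, so that $|t^*|\le\bar t$. Away from the kinks, $\chi_\eta'(t)=t/\eta-j/M$, where $j$ is the number of positive kinks below $t$.

If $t\le\eta$, then $0\le\chi_\eta'(t)\le1$. Hence $\chi_\eta'(t)(t-t^*)\ge-|t^*|\ge t-|t^*|-\eta$.

If $\eta<t\le\bar t$, both one-sided derivatives lie in $[1,1+1/M]$. Hence $\chi_\eta'(t)(t-t^*)\ge t-t^*-|t-t^*|/M$.

If $t>\bar t$, then $\chi_\eta'(t)\ge1$ and $t>t^*$. Hence $\chi_\eta'(t)(t-t^*)\ge t-t^*$.

Each of these estimates implies \eqref{eq:chi}.
\end{proof}

\end{document}
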